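# Exactly unbiased spectral sparsification for linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two well-developed ways to replace an $n\times d$ matrix by a few of its rescaled rows. *Spectral sparsification* keeps $O(d/\epsilon^2)$ rows and approximates the covariance within $1\pm\epsilon$, but estimates computed from those rows are generally biased. *Volume sampling* obeys exact expectation formulas, but even its rescaled variants need order $d\log d$ rows to approximate the covariance, and then succeed only with high probability.

We show that one distribution can have both sets of properties. Each of its outcomes is a $1\pm\epsilon$ spectral sparsifier with $O(d/\epsilon^2)$ rows. Nevertheless, the inverse covariance, all of its minors, the least squares solution and the optimum loss are exactly unbiased. Moreover, a volume sample of the sparsifier is exactly a volume sample of the original matrix. For graphs, this gives linear-size sparsifiers that preserve the random spanning tree distribution with no error. The distribution can be sampled in expected polynomial time.

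These results follow from a general theorem: the weights of a linear-size sparsifier can match independent sampling in all multilinear moments up to order $d+1$. The proof combines a discrepancy walk with a method for making Chernoff bounds hold with probability one under limited independence.

## 1 Introduction

Many algorithms solve a regression problem on a small reweighted subset of the data. We would like such a subproblem to be a faithful copy of the original, so that every run is reliable. We would also like its solution to be unbiased, so that averaging independent runs drives the error to zero.

The first goal is met by the sparsifiers of Batson, Spielman and Srivastava [2], which have size linear in the dimension $d$. The second is met by volume sampling [9]. Dereziński, Warmuth and Hsu [10] took a step towards both with *leveraged volume sampling*. It is unbiased, and at size $O(d\log d)$ it bounds the covariance from below with high probability. They contrasted it with sparsification-based regression [4], and suggested that unbiasedness leaves little freedom in choosing the sampling probabilities.

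The tension is real. Expectation formulas depend on every outcome of the sampler, including the rare ones that are badly conditioned or too large, and discarding those outcomes introduces bias. We show that no rescaling of volume sampling gives a linear-size sparsifier. Schemes that decide on one row at a time, however adaptively, cannot even guarantee that a single row is dropped.

We remove this tension. Our sampler always returns a sparsifier of optimal size, up to a constant factor, and it reproduces the entire volume sampling distribution. The idea is to split a random walk on the weights into two parts. The main part makes progress whichever way its coins fall. The remainder is small, and its purpose is to make the low-order moments exact. It is linear in independent variables that the main part never looks at, and this lets us remove its tails without changing those moments.

**Related work.** The expectation formulas for volume sampling are from [9, 10]. The formula for the inverse covariance is an equality for rows in general position, and in general only an inequality. An unbiased estimator with expected loss $1+\epsilon$ times the optimum, from $O(d\log d+d/\epsilon)$ responses, was given in [11]. Our use of the determinant as a density comes from these papers and from the determinant preserving random matrices of [7].

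For other sketches, the bias of the inverse and of the least squares solution has been reduced, but not eliminated [8, 16, 17]. For graphs on $N$ vertices, about $N^{1.5}$ sampled edges approximately preserve the number of spanning trees [12]. Averaging leverage-weighted random spanning trees requires $\Omega(\epsilon^{-2}\log N)$ trees to give a sparsifier [13].

Randomized barrier methods with adaptive sampling probabilities appear in [15, 5]. The online sampler of [5] always meets its spectral bound, but its size is random. Our potential function and our rounds of partial coloring follow [1, 19, 18, 14]. Limited-independence signs with one surely bounded sum were constructed in [3]. We need an efficient version for many sums of non-binary variables. To our knowledge, no earlier linear-size sparsifier has an exactly unbiased inverse or least squares solution.

**Outline and contributions.** Section 2 states the main theorem and a lower bound for rescaled volume sampling. Section 3 introduces exact weights and derives the expectation formulas from them. Section 4 constructs these weights, and Section 5 lists open problems. Two proofs are deferred to the appendices.

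## 2 Sparsification for linear regression

### 2.1 Setting

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $x_i^\top$. For a response vector $y$, let $w^*$ minimize $L(w)=\|Xw-y\|^2$. For weights $s\in\mathbb R^n_{\ge0}$, define

$$A(s)=\sum_i s_ix_ix_i^\top,\qquad L_s^*=\min_w\sum_i s_i(x_i^\top w-y_i)^2,$$

and let $w_s$ be the minimizer. Computing $w_s$ requires only the responses with $s_i>0$. The *size* of $s$ is the number of its nonzero entries. We call $s$ an *$\epsilon$-sparsifier* if

$$(1-\epsilon)X^\top X\preceq A(s)\preceq(1+\epsilon)X^\top X.$$

For $B\subseteq[n]$, write $s^B=\prod_{i\in B}s_i$. Volume sampling with weights $s$ picks a set $B$ of $d$ rows with probability

$$\mathrm{vol}_s(B)=s^B\det(X_B)^2/\det A(s).$$

Running times refer to exact real computation, with elementary functions, symmetric eigendecompositions and coins of a given bias as primitives. All constants hidden in $O(\cdot)$ are absolute.

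### 2.2 Unbiased sparsifiers

**Theorem 1.** *For every such $X$ and every $\epsilon\in(0,\frac12]$, there is a distribution $\nu$ supported on $\epsilon$-sparsifiers of size $O(d/\epsilon^2)$ with the following properties, where $s\sim\nu$.*

*(a) $\mathbb E[A(s)^{-1}]=(X^\top X)^{-1}$, and every minor of $A(s)^{-1}$ is likewise unbiased.*

*(b) For every $y$, $\mathbb E[w_s]=w^*$ and $\mathbb E[L_s^*]=L(w^*)$.*

*(c) For every set $B$ of $d$ rows, $\mathbb E[\mathrm{vol}_s(B)]=\mathrm{vol}_{\mathbf 1}(B)$.*

*(d) For every $y$, $\mathbb E[L(w_s)]\le(1+\epsilon^2)L(w^*)$.*

*The distribution does not depend on $y$, and it can be sampled exactly in expected polynomial time.*

The inverse in (a) is both unbiased and bounded. By the matrix Hoeffding inequality [20], the average of $r$ independent copies is within a factor $1\pm O(\epsilon\sqrt{\log(2d/\delta)/r})$ of $(X^\top X)^{-1}$ with probability $1-\delta$, for every $r$. Part (d) shows that the same sample has the expected loss conjectured in [10]: a factor $1+\eta$ from $O(d/\eta)$ responses.

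Taking $X$ to be the weighted incidence matrix of a graph, with one column deleted, gives the following.

**Corollary 2.** *Every connected weighted graph $G$ on $N$ vertices has a random reweighted subgraph $H$ that always has $O(N/\epsilon^2)$ edges and is always a $1\pm\epsilon$ spectral sparsifier, such that:*

- *a weighted random spanning tree of $H$, with $H$ drawn afresh, has exactly the law of a weighted random spanning tree of $G$;*
- *all effective resistances and all electrical flows in $H$ equal those of $G$ in expectation.*

### 2.3 Lower bound for rescaled volume sampling

For a positive distribution $q$ on $[n]$, the $q$-rescaled volume sampling of [10] draws $\pi\in[n]^k$ with probability proportional to $\det(\sum_j x_{\pi_j}x_{\pi_j}^\top/q_{\pi_j})\prod_jq_{\pi_j}$. No choice of $q$ yields Theorem 1.

**Proposition 3.** *For even $d$ there is a matrix $X$ such that the following holds for every $q$ and every $d\le k\le\frac18d\ln d$. With probability $1-o(1)$ as $d\to\infty$, no reweighting of the sampled rows is an $\epsilon$-sparsifier with $\epsilon<\frac12$.*

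**Proof.** In each of $d/2$ orthogonal planes, take three unit vectors at angles of $120^\circ$. Any reweighting of only two of them has condition number at least $3$. So a sparsifier must contain every row.

By the Cauchy–Binet formula, the sample consists of a size $d$ volume sample and $k-d$ independent draws from $q$ (see also [11]). The volume sample omits one row from each plane, and at least $d/4$ of the omitted rows have $q_i\le4/d$. For large $d$, the independent draws miss each of these with probability at least $d^{-5/8}$. These events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none occurs is at most $4d^{-3/8}$. ∎

## 3 Exact weights

**Definition.** A finitely supported distribution $\mu$ on $\mathbb R^n_{\ge0}$ is *$t$-exact* if $\mathbb E_\mu[s^B]=1$ whenever $|B|\le t$. For such $B$, the *planted* distribution is $\mu^B(s)=s^B\mu(s)$. We call $\mu$ *efficient* if each $\mu^B$ can be sampled in expected time polynomial in $n$ and $t$.

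Equivalently, $t$-exactness says that $\mathbb E_\mu[p(s)]=p(\mathbf 1)$ for every multilinear polynomial $p$ of degree at most $t$.

Exact weights compose. Suppose $s$ is $t$-exact and, conditionally on $s$, the vector $\sigma$ is $t$-exact. Then the entrywise product $s\odot\sigma$ is $t$-exact, and it is planted by planting the two factors in turn.

Independent importance sampling is $n$-exact. So is any scheme that visits the rows once and keeps row $i$ with weight $1/p_i$ and an adaptively chosen probability $p_i$. But $\mathbb E[s^{[n]}]=1$ forces such a scheme to keep all rows with positive probability. The next theorem shows that dropping the moments above order $t$ removes this obstruction. It strengthens the sparsification theorems of [2, 6], up to the constant.

**Theorem 4.** *Let $A_1,\dots,A_n$ be positive semidefinite $d\times d$ matrices, let $t\ge d+1$, and let $\epsilon\in(0,\frac12]$. There is an efficient $t$-exact distribution whose every outcome has size $O(t/\epsilon^2)$ and satisfies*

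$$(1-\epsilon)\sum_iA_i\preceq\sum_is_iA_i\preceq(1+\epsilon)\sum_iA_i.$$

For $t=O(d)$, this size is optimal on every matrix whose leverage scores $l_i=x_i^\top(X^\top X)^{-1}x_i$ are $O(\epsilon^2)$.

**Proposition 5.** *A $2$-exact distribution supported on $\epsilon$-sparsifiers has expected size $k\ge d/(\epsilon^2+\max_il_i)$.*

**Proof.** Assume $X^\top X=I$, and let $p_i=\Pr(s_i>0)$. The weights are uncorrelated, and $\mathbb E[s_i^2]\ge1/p_i$. Hence

$$d\epsilon^2\ge\mathbb E\|A(s)-I\|_F^2\ge\sum_i\frac{l_i^2}{p_i}-\sum_il_i^2\ge\frac{d^2}k-d\max_il_i.\qquad∎$$

### 3.1 Proof of Theorem 1

Let $\mu$ be given by Theorem 4 with $A_i=x_ix_i^\top$ and $t=d+1$. By the Cauchy–Binet formula,

$$D(s):=\frac{\det A(s)}{\det(X^\top X)}=\sum_{|B|=d}\mathrm{vol}_{\mathbf 1}(B)\,s^B.$$

Define $\nu(s)=D(s)\mu(s)$. This is a probability distribution with the same support as $\mu$. To sample it, draw $B$ by volume sampling [9] and then draw from $\mu^B$.

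If $F$ is a function such that $DF$ is multilinear of degree at most $d+1$, then

$$\mathbb E_\nu[F(s)]=\mathbb E_\mu[D(s)F(s)]=F(\mathbf 1).\tag{1}$$

For any $n\times r$ matrices $Y$ and $Z$, the polynomial $\det(Y^\top\mathrm{diag}(s)Z)$ is multilinear of degree at most $r$. So (1) applies to:

- the minors of $A(s)^{-1}$, by Jacobi's complementary minor identity;
- the coordinates of $w_s$, by Cramer's rule;
- $L_s^*=\det([X,y]^\top\mathrm{diag}(s)[X,y])/\det A(s)$;
- $\mathrm{vol}_s(B)$, by its definition.

This proves (a)–(c). Part (d) uses the construction of $\mu$ and is proved in Appendix B. ∎

## 4 Constructing exact weights: a walk and its repair

### 4.1 Tail bounds that hold with probability one

The following lemma removes the tails of many sums at once, while keeping the joint law of any $t$ variables unchanged (proof in Appendix A).

**Lemma 6.** *Let $\xi_1,\dots,\xi_J$ be independent, finitely valued, with mean $0$ and variance $1$, and let $t\ge1$ be an integer. Let $\mathcal A$ be a finite family of vectors $a\in\mathbb R^J$ with $\|a\|\le1$, each assigned a level $L_a\ge t$. Suppose that $\sum_ae^{-L_a}\le1$ and that $|a_j\xi_j|\le1/(2\sqrt{L_a})$ always. Then there is a function $\phi(\xi)\in[0,2]$ such that:*

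*(i) $\mathbb E[\phi F]=\mathbb E[F]$ whenever $F$ depends on at most $t$ of the variables;*

*(ii) $\phi(\xi)>0$ implies $|\langle a,\xi\rangle|\le24\sqrt{L_a}$ for all $a\in\mathcal A$;*

*(iii) given $\xi$, a coin with bias $\phi(\xi)/2$ can be tossed in expected time polynomial in $J$, $t$, $|\mathcal A|$ and the support sizes.*

### 4.2 A walk that shrinks weights

The main step makes a constant fraction of the weights small.

**Lemma 7.** *There is an absolute constant $C_0$ for which the following holds. Let $A_1,\dots,A_m$ be positive semidefinite $d\times d$ matrices with $\sum_iA_i\preceq I$. Let $t\ge d+1$ and $m\ge C_0t$, and put*

$$\gamma=720\sqrt{(t+20\ln m)/m}.$$

*There is an efficient $t$-exact distribution on $\sigma\in[0,2]^m$ whose every outcome satisfies $\|\sum_i(\sigma_i-1)A_i\|=O(\sqrt{t/m})$ and has at least $m/5$ entries bounded by $4\gamma$.*

**Proof.** By taking $C_0$ large, we may assume that $1/m$, $t/m$ and $\gamma$ are below any fixed constant.

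*An exact step.* Let $\tau$ follow the $t$-point Gauss–Laguerre quadrature rule. Its values lie in $(0,4t)$, and its first $2t-1$ moments are those of a standard exponential variable. In particular, its mean and variance are $1$.

Given a distribution $\pi$ on $[m]$ and numbers $c_i$, set $b_i=\pi_ic_i$ and draw $\iota\sim\pi$ independently of $\tau$. Let $p$ be multilinear of degree at most $t$. Fix a point $\sigma$ and write $\chi(u)=p(\sigma-ub)$. Since $p$ is affine in each coordinate,

$$\mathbb E\,p(\sigma+c_\iota e_\iota-\tau b)=\mathbb E[\chi(\tau)-\chi'(\tau)]=\int_0^\infty(\chi-\chi')e^{-u}\,du=p(\sigma).\tag{2}$$

We split this step into a main part $c_\iota e_\iota-b$ and a remainder $-(\tau-1)b$. We will choose $\pi$ and $c$ so that the main part makes progress for every value of $\iota$.

*The potential.* Let $\tilde A_i=A_i\oplus(1/m)$, $M_i=\tilde A_i\oplus(-\tilde A_i)$ and $M(z)=\sum_iz_iM_i$. Then $\sum_i|M_i|\preceq I$. Define

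$$\Phi(z)=\min_{u>\lambda_{\max}(M(z))}\Big[u+\frac1m\mathrm{tr}\,(uI-M(z))^{-1}\Big].$$

With $\alpha=\sqrt{2(d+1)/m}$, we have $\Phi(0)=2\alpha$ and

$$\Phi(z)\ge\max\Big\{\Big\|\sum_iz_iA_i\Big\|,\ \frac1m\Big|\sum_iz_i\Big|\Big\}.\tag{3}$$

Let $R=(uI-M(z))^{-1}$ at the minimizing $u$. Then $\mathrm{tr}R^2=m$, so $\|R\|\le\sqrt m$ and $\mathrm{tr}R\le\alpha m$. Keep $u$ fixed and use $(I-Y)^{-1}\preceq I+Y+2Y^2$ for $\|Y\|\le\frac12$. For $\|\delta\|_\infty\le1/(2\sqrt m)$, this gives

$$\Phi(z+\delta)\le\Phi(z)+\frac1m\mathrm{tr}(R^2M(\delta))+\Gamma(\delta),\qquad\Gamma(\delta)=\frac2m\|R^{1/2}M(\delta)R\|_F^2.\tag{4}$$

Since $R$ is block diagonal, $\Gamma(e_i)\le\frac2m\mathrm{tr}(R^2|M_i|)\,\mathrm{tr}(R|M_i|)$. The Cauchy–Schwarz inequality then gives $\sum_i\sqrt{\Gamma(e_i)}\le\sqrt{2\alpha m}$. So at most $m/20$ indices have $\Gamma(e_i)>\kappa$, where $\kappa=800\alpha/m$. Finally, set

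$$f(z)=42\kappa\|z\|^2-\Phi(z),\qquad g_i=84\kappa z_i-\tfrac1m\mathrm{tr}(R^2M_i).$$

> **Shrinking walk.** Start with $z=\zeta=0$ and repeat:
>
> 1. Let $G$ be the set of $i$ such that $\Gamma(e_i)\le\kappa$, $|z_i|<1-3\gamma$, and the sum of $b_i^2$ over earlier steps is below $860/m$. If $|G|<m/10$, return $\sigma=\mathbf 1+z+\zeta$.
> 2. For $i\in G$, let $c_i$ solve $g_ic_i+40\kappa c_i^2=40\kappa m^{-6}$ with $g_ic_i\ge0$.
> 3. Put $h=(\sum_{i\in G}c_i^{-2})^{-1}$. Set $\pi_i=h/c_i^2$ and $b_i=\pi_ic_i$ on $G$, and $\pi_i=b_i=0$ elsewhere.
> 4. Draw $\iota\sim\pi$ and $\tau$. Add $c_\iota e_\iota-b$ to $z$, and add $-(\tau-1)b$ to $\zeta$.

*The main part always succeeds.* We have $|c_i|\le m^{-3}$ and $\|b\|_1\le m^{-3}$. So (4) applies to $\delta=c_\iota e_\iota-b$, and $|z_i|\le1-2\gamma$ throughout. Since $\|b\|^2=c_\iota b_\iota=h$,

$$\|\delta\|^2=c_\iota^2-h,\qquad\Gamma(\delta)\le2\kappa c_\iota^2+2\kappa\|b\|_1^2\le2\kappa c_\iota^2+2\kappa mh.$$

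Averaging the equation in line 2 over $\pi$ gives $\langle g,b\rangle=40\kappa m^{-6}-40\kappa h|G|$. Therefore, for every $\iota\in G$,

$$\begin{aligned}f(z+\delta)-f(z)&\ge g_\iota c_\iota+40\kappa c_\iota^2-\langle g,b\rangle-42\kappa h-2\kappa mh\\&=\kappa h\,(40|G|-42-2m)\ \ge\ \kappa mh.\end{aligned}$$

Since $f(0)=-2\alpha$ and $f\le42\kappa m$, at all times

$$\sum_{\text{steps}}h\le43,\qquad\Phi(z)\le43\kappa m=O(\sqrt{t/m}).\tag{5}$$

Also $|g_i|\le1+84\kappa$, so $|c_i|\ge20\kappa m^{-6}\ge m^{-8}$ and $h\ge m^{-17}$. The walk therefore stops after $J\le m^{18}$ steps.

By (5), at most $m/20$ indices fail the last condition in line 1. So at the end, at least $4m/5$ indices have $|z_i|\ge1-3\gamma$. If fewer than $m/5$ of these were negative, then $\frac1m\sum_iz_i\ge\frac15-2\gamma$, contradicting (3) and (5). Hence at least $m/5$ indices have $1+z_i\le3\gamma$.

*Repairing the remainder.* Condition on the path of $z$. This fixes $J$ and the vectors $b(1),\dots,b(J)$. The variables $\xi_j=\tau_j-1$ remain independent, because the path does not depend on them. Line 1 ensures that $\sum_jb_i(j)^2\le900/m$ for every $i$.

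Apply Lemma 6 to the vectors

$$\frac{\sqrt m}{30}\big(b_i(1),\dots,b_i(j),0,\dots,0\big),\qquad i\le m,\ j\le J,$$

each at level $t+20\ln m$. There are at most $m^{19}$ of them, so they contribute at most $\frac12$ to $\sum_ae^{-L_a}$.

If $t<\ln m$, we add more vectors. Take a $\frac14$-net of the unit sphere in $\mathbb R^d$ with $e^{O(d)}=m^{O(1)}$ points, obtained from a grid. For each net point $x$, include the vector with entries $\frac{\sqrt m}{30}\sum_ib_i(j)\,x^\top A_ix$. Its norm is at most $1$ by convexity. Give these vectors a level $O(t)$ at which they also contribute at most $\frac12$.

All the vectors satisfy $|a_j\xi_j|\le m^{-3/2}$, so the hypotheses of Lemma 6 hold. Multiply the law of the walk by the resulting function $\phi$.

Given the path, $\sigma^B$ is a polynomial of degree at most $|B|$ in the $\xi_j$. For $|B|\le t$, Lemma 6(i) and (2) give

$$\mathbb E[\phi\,\sigma^B]=\mathbb E[\sigma^B]=1.$$

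Whenever $\phi>0$, Lemma 6(ii) gives $\|\zeta\|_\infty\le\gamma$ at every step. So $\sigma\in[\gamma,2]^m$, and at least $m/5$ entries are at most $4\gamma$. Moreover, $\|\sum_i\zeta_iA_i\|=O(\sqrt{t/m})$ at the end. This follows from $\|\zeta\|_\infty\le\gamma$ if $t\ge\ln m$, and from the net otherwise. Together with (3) and (5), it proves the norm bound.

*Sampling with a planted set $B$.* Run the walk, writing $\sigma=\mathbf 1+z+\zeta$ for the current state. Multiply the probability of each pair $(\iota,\tau)$ by the factor by which it changes $\sigma^B$. Abort if $\|\zeta\|_\infty>\gamma$.

Before an abort, every entry of $\sigma$ is at least $\gamma$, and a step changes $\sigma$ by at most $1/m<\gamma$ in $\ell_1$ norm. So the new probabilities are nonnegative, and they sum to one by (2).

Accept a completed run with probability $\phi/2$, and otherwise restart. Any path that would abort has $\phi=0$. Hence each path is accepted with its original probability times $\sigma^B\phi/2$. The output has the planted law, and each trial succeeds with probability exactly $\frac12$. ∎

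### 4.3 Proof of Theorem 4

After restricting to the range of $\sum_iA_i$ and changing basis, assume $\sum_iA_i=I$. Let $k=Ct/\epsilon^2$ for a large constant $C$, and start with $s=\mathbf 1$. We maintain the invariant $\|\sum_is_iA_i-I\|\le\epsilon$. While $s$ has size $m>k$, perform a round of three stages.

1. Let $K_0$ be the $\lceil m/2\rceil$ indices in the support with the smallest $\mathrm{tr}(s_iA_i)$. These traces are at most $4d/m$. Apply Lemma 7 to the matrices $s_iA_i/2$, $i\in K_0$, and multiply the weights by its output. Let $K_1$ be the indices whose multiplier is at most $4\gamma$. Then $|K_1|\ge m/10$.

2. Do the same on $K_1$, obtaining a set $K_2$ of size $m'\ge m/50$. The weights in $K_2$ have now shrunk twice, so
$$\Big\|\sum_{i\in K_2}s_iA_i\Big\|=O\Big(\frac{t+\ln m}m\Big)=O\big(\sqrt{t/m}\big).$$

3. Apply Lemma 6 to independent uniform signs $\xi_i$, $i\in K_2$, and the single vector $\mathbf 1/\sqrt{m'}$ at level $t$. Draw the signs with density $\phi$, and multiply $s_i$ by $1+\xi_i$. Since $|\sum_i\xi_i|\le24\sqrt{tm'}\le m'/2$, at least $m'/4$ weights become zero.

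The third stage is $t$-exact by Lemma 6(i). To plant $B$ in it, fix the signs in $B$ to $+1$ and accept with probability $\phi/2$. By composition, the final distribution is $t$-exact and efficient.

Each round deletes at least $m/200$ weights and changes $\sum_is_iA_i$ by $O(\sqrt{t/m})$. So there are $O(\log n)$ rounds, and their errors sum to $O(\sqrt{t/k})$. This is at most $\epsilon$ for large $C$, which also verifies the invariant. ∎

## 5 Conclusion

The expectation formulas of volume sampling are compatible with a spectral guarantee and an optimal size bound that both hold with certainty. The underlying reason is that multilinear polynomials of degree $O(d)$ cannot distinguish a suitable random linear-size sparsifier from independent sampling.

Our constants are large, as is the degree of the running time, and the sampler is not practical as it stands. We do not know whether the constant of [2] can be matched while keeping Theorem 1(a)–(c). It is also open whether the graph sparsifiers of Corollary 2 can be sampled in nearly linear time.

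## A Proof of Lemma 6

We move the probability of the bad outcomes elsewhere, using a signed kernel that preserves the law of any $t$ variables. A small part lands on bad outcomes again, and we repeat.

*A drift inequality.* For $a\in\mathcal A$, write $v_j=\sqrt{L_a}\,a_j\xi_j$, so that $|v_j|\le\frac12$. Define

$$N_a=\Big|\sum_jv_j\Big|+\sum_jv_j^2,\qquad N=\max_a\,(N_a-10L_a),$$

$$W=\sum_a\sum_\pm\exp\Big(\sum_j(\pm v_j+v_j^2)-10L_a\Big)\ \ge\ e^N.$$

Let $T_\rho$ be the Markov operator that independently keeps each $\xi_j$ with probability $\rho$ and resamples it otherwise. It is self-adjoint with respect to the law of $\xi$.

For $|v|\le\frac12$ we have $e^{v+v^2}\le1+v+4v^2$. So for $\rho\le\frac18$,

$$T_\rho\exp\sum_j(\pm v_j+v_j^2)\le\prod_j\big(1+\rho(\pm v_j+4v_j^2)+4L_aa_j^2\big)\le e^{N_a/2+4L_a}.$$

Using $N_a\le N+10L_a$ and $\sum_ae^{-L_a}\le1$, we obtain

$$T_\rho W\le2e^{N/2}.\tag{6}$$

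Let $H=14t$, $\eta=2e^{-H/2}$, and let $\mathcal B=\{N>H\}$ be the bad set. On $\mathcal B$ we have $e^{(N+H)/2}\le W$. So by (6), the kernel

$$K_\rho(\xi,\xi')=\eta^{-1}\,T_\rho(\xi,\xi')\,\mathbf 1_{\mathcal B}(\xi')\,e^{(N(\xi')-N(\xi))/2}$$

has total mass at most $1$ for each $\xi$. We view it as a Markov chain that may die.

*Extrapolation.* Let $\rho_l=l/(8t)$ for $l=0,\dots,t$. Let $\lambda_l$ be the Lagrange weights that recover the value at $1$ of a polynomial of degree at most $t$ from its values at the $\rho_l$. Then

$$\Lambda:=\sum_l|\lambda_l|\le\sum_l\frac{(8t)^t}{l!\,(t-l)!}\le(16e)^t\le e^{4t},$$

so $\Lambda\eta\le\frac14$. Put $\Pi=\sum_l\lambda_lT_{\rho_l}$. If $F$ depends on at most $t$ variables, then $T_\rho F$ is a polynomial of degree at most $t$ in $\rho$. Hence $\Pi F=F$.

*The density.* Define $\psi_0=1$ and $\psi_r=\Pi(\mathbf 1_{\mathcal B}\psi_{r-1})$. These functions have a probabilistic representation.

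Start at $\xi$ and take $r\ge1$ steps. At each step, choose $l$ with probability $|\lambda_l|/\Lambda$ and move by $K_{\rho_l}$. Set $Z_r=0$ if the chain dies. If it ends at $\xi'$, let $Z_r$ be $e^{(N(\xi)-N(\xi'))/2}$ times the product of the signs of the chosen $\lambda_l$. The exponential factors telescope, and $\xi'\in\mathcal B$, so

$$\psi_r(\xi)=(\Lambda\eta)^r\,\mathbb E[Z_r],\qquad|Z_r|\le e^{(N(\xi)-H)/2}.$$

Thus $\psi=\sum_{r\ge0}\psi_r$ converges everywhere, and $|\psi-1|\le\frac13$ outside $\mathcal B$. Set $\phi=\psi\,\mathbf 1_{\mathcal B^c}$, which lies in $[0,2]$.

We have $\psi=1+\Pi(\mathbf 1_{\mathcal B}\psi)$. If $\Pi F=F$, self-adjointness gives

$$\mathbb E[\psi F]=\mathbb E[F]+\mathbb E[\mathbf 1_{\mathcal B}\psi F],$$

which is (i). Outside $\mathcal B$ we have $N_a\le10L_a+14t\le24L_a$, which gives (ii).

*The coin.* If $\xi\in\mathcal B$, return tails. Otherwise choose $r\ge1$ with probability $2^{-r}$, simulate $Z_r\in[-1,1]$, and return heads with probability $\frac12(1+(2\Lambda\eta)^rZ_r)$. The overall probability of heads is $\phi(\xi)/2$.

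It remains to simulate $K_\rho$. The measure $T_\rho(\xi,\xi')W(\xi')/(2e^{N(\xi)/2})$ is an explicit mixture of $2|\mathcal A|$ product laws, with total mass at most $1$ by (6). Draw $\xi'$ from it, dying with the missing mass. Then survive with probability $\mathbf 1_{\mathcal B}(\xi')e^{(N(\xi')+H)/2}/W(\xi')$. This takes polynomial time per step, which proves (iii). ∎

## B Proof of part (d) of Theorem 1

Assume $X^\top X=I$, so that $L(w)=L(w^*)+\|w-w^*\|^2$. Extend $\nu$ to the whole history of Section 4.3 by multiplying the probability of each history by $D$ of its final weights.

Every stage is exact. So under $\nu$, a stage that moves $s$ to $s'$ has its conditional probability multiplied by $D(s')/D(s)$. As in (1), both $w_s$ and $L_s^*$ are martingales from stage to stage. We claim that each stage of a round that starts at size $m$ satisfies

$$\mathbb E_\nu\big[\|w_{s'}-w_s\|^2\mid\text{past}\big]=O(d/m)\,L_s^*.\tag{7}$$

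To prove this, consider the stage without the factor $\phi$, one step at a time. For a walk, stop as soon as $\|\zeta\|_\infty>\gamma$. For the third stage, reveal the signs one by one. Step $j$ changes the multipliers by a vector $\delta(j)$ with $\|\delta(j)\|_1\le1$.

By (2), or by independence of the signs, each step preserves multilinear polynomials of degree at most $t$ in conditional expectation. In particular, $\delta(j)$ has mean zero and diagonal conditional covariance, with entries $v_i(j)$. In a walk, $v_i(j)=h$ on $G$ and $v_i(j)=0$ elsewhere. In the third stage, each coordinate moves once, with variance $1$. In both cases $\sum_jv_i(j)\le43$.

Every weighted covariance $A(j)$ visited satisfies $A(j)\succeq\frac14I$. Every row that moves has $s_i\|x_i\|^2\le4d/m$. Hence one step multiplies $D$ by at most $e^{16d/m}\le2$.

Let $\nu_0$ be the law of this stopped process with each transition multiplied by its determinant ratio. Since $\phi\le2$, the true law of the stage is at most $2\nu_0$. Under $\nu_0$, the current solution $w(j)$ and the residuals $r_i(j)=y_i-x_i^\top w(j)$ are martingales. The normal equations give

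$$w(j)-w(j-1)=A(j)^{-1}\sum_i\delta_i(j)\,s_i\,r_i(j-1)\,x_i.$$

Write $V=\mathbb E_{\nu_0}\|w(\mathrm{end})-w(0)\|^2$. Orthogonality of martingale increments yields

$$V\le2\cdot16\cdot\frac{4d}m\sum_is_i\,\mathbb E_{\nu_0}\sum_jv_i(j)\,r_i(j-1)^2\le O\Big(\frac dm\Big)\,\mathbb E_{\nu_0}\sum_is_i\,r_i(\mathrm{end})^2.$$

The second inequality holds because $v_i(j)$ is predictable and $r_i^2$ is a submartingale. By the Pythagorean theorem and $A(s)\preceq2I$, the last expectation is at most $L_s^*+2V$. Since $d/m$ is small, $V=O(d/m)L_s^*$, which proves (7).

Finally, sum (7) over the stages. The size $m$ is known at the start of each stage, and $\sum_{\text{stages}}d/m=O(d/k)$ always. Since $w_s$ and $L_s^*$ are martingales, the final weights satisfy

$$\mathbb E_\nu\|w_s-w^*\|^2=O(d/k)\,\mathbb E_\nu[L_s^*]=O(d/k)\,L(w^*).$$

With $k=C(d+1)/\epsilon^2$ and $C$ large, this is at most $\epsilon^2L(w^*)$. ∎
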